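# Conditional Lower Bounds for Vehicle Routing with Time-Windows under Extra Speed and Lateness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Time-Window problem, a vehicle moves in a metric space on $n$ nodes and earns the prize of each node that it reaches during that node's window. Bansal, Blum, Chawla and Meyerson showed that exceeding deadlines by a factor $1+\epsilon$ buys an $O(\log(1/\epsilon))$ approximation. We ask what more generous concessions can buy. Let all release times and deadlines be integers at most $L$. Allow the algorithm to drive $s$ times faster than the optimum and to stretch every window to $\beta$ times its length. Assuming that NP has no randomized subexponential-time algorithms, we prove that the best ratio achievable in time quasi-polynomial in $n$ and $L$ is

$$\Theta\left(1+\min\left\{\sqrt{\frac{\log L}{s\log\log L}},\ \frac{\log L}{s\log 2\beta}\right\}\right).$$

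The lower bound holds on trees with unit prizes, and its constant depends on the exponent of the running time. In particular, a constant ratio requires speed $\Omega(\log L/\log\log L)$, even with polylogarithmic stretch. We obtain the corresponding tight bound for the $(1+\epsilon)$ bicriteria problem at every speed. The case $s=\beta=1$ is due to Zhao and Xiao.

## 1. INTRODUCTION

A dispatcher has more requests than her courier can serve, and each request comes with a time-window. She cannot compute the best route, but she can make up for a worse one in two ways. She can buy a faster vehicle, or she can persuade her customers to accept late service. How much of each does she need to earn a constant fraction of what the best route would earn without either?

Bansal, Blum, Chawla and Meyerson [1] gave the first answer for general metrics and windows. Besides an $O(\log^2 n)$ approximation, they gave a bicriteria algorithm that loses a factor $O(\log(1/\epsilon))$ in reward and exceeds deadlines by a factor $1+\epsilon$. They saw its mild dependence on $\epsilon$ as an encouraging sign for a constant-factor approximation. Chekuri and Pál [3] obtained a logarithmic ratio in quasi-polynomial time, and Chekuri, Korula and Pál [2] gave bounds in terms of the spread of the window lengths. Frederickson and Wittman [6] traded speed against reward for windows of nearly equal length. Gao, Jia, Mitchell and Zhao [7] used extra speed and relaxed windows on the line and for structured windows.

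The closest work is that of Zhao and Xiao [14]. They give a polynomial-time $O(\sqrt{\log n/\log\log n})$ approximation, and they show that this order is optimal unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. Their theorem concerns a punctual vehicle of unit speed. It does not say whether the hardness disappears once the algorithm receives extra resources, as often happens in scheduling.

**Our Results.** Let $L$ bound the deadlines, let $s\ge1$ be the speed, and let $\beta\ge1$ be the stretch of the windows. Put

$$\Phi(L,s,\beta)=1+\min\left\{\sqrt{\frac{\log L}{s\log\log L}},\ \frac{\log L}{s\log 2\beta}\right\}.$$

Our main result is that every quasi-polynomial-time algorithm has ratio $\Omega(\Phi)$, unless NP has randomized subexponential-time algorithms (Theorem 5). A randomized quasi-polynomial-time algorithm achieves $O(\Phi)$ (Theorems 8 and 10). For this class of algorithms, and under this assumption, there are three consequences.

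- A constant ratio is possible exactly when $s=\Omega(\log L/\log(\beta\log L))$. Without lateness, the speed needed is the *square* of the best unit-speed ratio.
- At unit speed, stretching windows by as much as $2^{\sqrt{\log L\log\log L}}$ improves the ratio by only a constant factor. For larger stretch the ratio is $\Theta(1+\log L/\log\beta)$.
- In the bicriteria setting of [1], with running time measured in $n/\epsilon$, the best ratio at speed $s$ is $\Theta(\Phi(1/\epsilon,s,1))$ (Corollary 11). Turning that guarantee into a constant therefore requires speed $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$.

Our reduction follows the plan of [14], in which nested blocks of time are mapped to subtrees and a coloring gap forces blocks to share locations. To withstand a fast and late vehicle, we repeat each block on fresh locations. We also separate the number of levels at which the vehicle makes choices from the number of levels that carry prizes. Only the second kind must be protected against lateness, and this produces the two terms of $\Phi$.

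Section 2 fixes notation. Section 3 constructs a hard covering problem, which Section 4 turns into the lower bound. Section 5 gives the matching algorithms, and Section 6 concludes.

## 2. NOTATION AND PRELIMINARIES

An instance has a metric $\ell$ on $n$ nodes, a root $r$, prizes $\Pi(v)\ge0$, and windows $[R(v),D(v)]$. Nodes of positive prize are *customers*. Distances between distinct nodes are positive integers. The window endpoints are integers with $0\le R(v)<D(v)\le L$, where $L\ge16$ is part of the input. Logarithms are base 2, and running times omit polynomial factors in the bit length.

A *path of speed $s$* is a sequence of stops $(r,0)=(v_0,t_0),(v_1,t_1),\dots$ with $\ell(v_i,v_{i+1})\le s(t_{i+1}-t_i)$. It *serves $v$ with stretch $\beta$* if it stops at $v$ during

$$[\,R(v),\ R(v)+\beta(D(v)-R(v))\,].$$

Each prize is collected at most once. We write OPT for the optimal prize when $s=\beta=1$. An *$(\alpha,s,\beta)$-approximation* returns a path of speed $s$ that serves, with stretch $\beta$, an expected prize of at least $\mathrm{OPT}/\alpha$.

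**Hypothesis S.** For some $\zeta>0$, some problem in NP has no bounded-error randomized algorithm with running time $2^{O(N^\zeta)}$ on inputs of length $N$.

Our reduction is deterministic. Against deterministic algorithms, the assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ can therefore replace Hypothesis S. We use three known results.

**Fact 1** [1]. Point-to-point orienteering asks for a walk of maximum prize with given endpoints and at most a given length. For nonnegative prizes it has a polynomial-time $\kappa$-approximation, where $\kappa$ is an absolute constant.

**Fact 2** [5]. For some $\gamma>0$, it is NP-hard to distinguish two kinds of 5-regular graphs. *Good* graphs are 3-colorable. In *bad* graphs, every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.

**Fact 3** [10]. Consider a regular graph whose nontrivial normalized eigenvalues have absolute value at most $1/2$. Let $e_1,\dots,e_\tau$ be a random walk on it from a uniform start. Let $f_1,\dots,f_\tau$ be $[0,1]$-valued functions on its vertices. Then $\sum_j f_j(e_j)$ deviates from its mean by at least $\eta\tau$ with probability at most $2\exp(-\eta^2\tau/8)$.

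Such expanders, of constant degree and with any number of vertices, can be built in polynomial time.

## 3. A NESTED COVERING PROBLEM

We first build a set system in which a bad graph forces even small families of sets to overlap. The construction combines the partition systems of Feige [4], the use of color permutations in [5, 11], and samplers in the manner of Moshkovitz [12]. Put

$$c_0=(\gamma/96)^2,\qquad f(z)=\frac{z}{1+c_0z}.$$

**Lemma 1.** *Given a 5-regular graph on $N$ vertices and an integer $H\ge1$, one can build in time $\mathrm{poly}(N,H)$ integers $k$ and $d\ge 6$, a universe $U$, and $m=kd$ sets $S_1,\dots,S_m\subseteq U$ of size $|U|/k$, with the following properties.*

*(a) If the graph is good, the sets can be divided into $d$ classes, each of which partitions $U$.*

*(b) If the graph is bad, any $zk$ of the sets cover at most a fraction $f(z)+H^{-2}$ of $U$.*

**Proof.** Place a constant-degree expander on the edge set $E$ of the graph. Let $W$ consist of all its walks $w=(e_1,\dots,e_\tau)$, with multiplicity. By Fact 3 we can choose $\tau=O(\log 2H)$ with the following property:

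(∗) For any $E_1,\dots,E_\tau\subseteq E$ of density at least $\gamma$, all but a $1/(12H)$ fraction of the walks have $e_j\in E_j$ for at least $\gamma\tau/2$ indices $j$.

Put $k=|W|$ and $d=6^\tau$. Let $W(j,v)$ be the set of walks whose $j$th term is an edge at the vertex $v$. It has size $2k/N$. Define

$$U=\{(j,v,w_1,w_2,w_3):\ w_1,w_2,w_3\in W(j,v)\}.$$

A *label* $a$ of a walk $w$ gives, separately for each $j$, a proper 3-coloring $a_j$ of the two ends of $e_j$. Each walk has $d$ labels. For every labeled walk take the set

$$S(w,a)=\{(j,v,w_1,w_2,w_3)\in U:\ v\in e_j,\ w_{a_j(v)}=w\}.$$

Its density is $(2/N)\cdot N/(2k)=1/k$.

For (a), fix a proper coloring $\chi$. Each tuple $(\pi_1,\dots,\pi_\tau)$ of permutations of the colors defines a class, in which every walk receives the label $a_j=\pi_j\circ\chi$. Each labeled walk lies in exactly one class. Within a class, the element $(j,v,w_1,w_2,w_3)$ is covered exactly once, by the walk $w_{\pi_j(\chi(v))}$.

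For (b), let $F$ be a family of $zk$ labeled walks. If $z<1/H$, it covers a fraction at most $z\le f(z)+H^{-2}$. So assume $z\ge1/H$, and let $yk$ be the number of distinct walks in $F$. All the sets of one walk together cover a fraction at most $3/k$. If $y\le z/6$, the covered fraction is therefore at most $\min\{1,z/2\}\le f(z)$.

Suppose now that $y>z/6$. Let $q_b(j,v)$ be the fraction of walks in $W(j,v)$ that have some label in $F$ with $a_j(v)=b$. With expectations over uniform $(j,v)$, the covered fraction is $\mathbb E[1-\prod_b(1-q_b)]$, and $\mathbb E\sum_b q_b\le z$. Let $\chi_j(v)$ be a color maximizing $q_b(j,v)$, and let $q'(j,v)$ be the second largest of the three values. Then

$$1-\prod_b(1-q_b)\le\sum_b q_b-(q')^2.$$

Apply (∗) with $E_j$ the set of edges monochromatic under $\chi_j$. Since $y>1/(6H)$, at least $yk/2$ walks of $F$ have $e_j\in E_j$ for at least $\gamma\tau/2$ indices. At each such index, a label of the walk in $F$ disagrees with $\chi_j$ at some end $v$ of $e_j$. The walk then contributes $N/(2k)$ to $\sum_{b\ne\chi_j(v)}q_b(j,v)$, and this sum is at most $2q'(j,v)$. Hence

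$$2\,\mathbb E q'\ \ge\ \frac1{\tau N}\cdot\frac{yk}{2}\cdot\frac{\gamma\tau}{2}\cdot\frac{N}{2k}=\frac{\gamma y}{8}.$$

So $\mathbb E q'\ge\gamma z/96$, and the covered fraction is at most $z-c_0z^2\le f(z)$. □

We now nest this system. An *assignment of height $i$* is a map $\phi:[m]^i\to[d]^i$ such that, for every $j$, the first $j$ coordinates of $\phi(x)$ depend only on the first $j$ coordinates of $x$. It *covers* $(p,u)\in[d]^i\times U^i$ if some $x$ has $\phi(x)=p$ and $u\in S_{x_1}\times\dots\times S_{x_i}$. The next lemma shows that coverage decays like the survival probability of a critical branching process, as in the group Steiner lower bound of Halperin and Krauthgamer [9].

**Lemma 2.** *If the graph is bad, an assignment of height $H$ covers at most a fraction $2/(c_0H)$ of $[d]^H\times U^H$.*

**Proof.** Let $V_i$ be the largest fraction covered at height $i$, so that $V_0=1$. An assignment of height $i$ gives each $x\in[m]$ a value $\phi_1(x)\in[d]$ and an assignment of height $i-1$. The latter covers a set $C_x$ of density at most $V_{i-1}$.

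For $p_1\in[d]$ and $\omega\in[d]^{i-1}\times U^{i-1}$, put

$$F(p_1,\omega)=\{x:\ \phi_1(x)=p_1,\ \omega\in C_x\}.$$

The point $(p_1,u_1,\omega)$ is covered exactly when $u_1\in S_x$ for some $x\in F(p_1,\omega)$. The average size of $F(p_1,\omega)$ is at most $mV_{i-1}/d=kV_{i-1}$. Since $f$ is concave and increasing, Lemma 1 gives $V_i\le f(V_{i-1})+H^{-2}$. Since $f$ is also 1-Lipschitz, induction gives

$$V_i\le \frac1{1+c_0i}+\frac{i}{H^2}.$$

Take $i=H$. □

## 4. A BICRITERIA LOWER BOUND

### 4.1 The instance

Fix positive integers $s,\beta,h,\rho,H$, and take the set system of Lemma 1. Put $\lambda=h\rho$. The $h$ depths $\rho,2\rho,\dots,\lambda$ are the *prize depths*. Let $\beta_i=\beta$ at prize depths and $\beta_i=0$ at all others. For $1\le i\le\lambda$ define

$$Q_i=\lambda(2s+\beta_i),\qquad T_\lambda=4h(|U|/k)^\lambda,\qquad T_{i-1}=m\,(Q_i+2s+\beta_i)\,T_i .$$

**Time.** A *round of depth $i$* is a half-open interval of length $T_i$. The only round of depth 0 is $[0,T_0)$. A round of depth $i-1$ is divided into $m$ equal half-open *phases of depth $i$*, indexed by $x_i\in[m]$. Each phase consists of three parts:

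1. a pause of length $sT_i$;
2. $Q_i$ rounds of depth $i$, indexed by $a_i\in[Q_i]$;
3. a pause of length $(s+\beta_i)T_i$.

A round of depth $j$ is thus named by a sequence $(x_1,a_1,\dots,x_j,a_j)$.

**Space.** Take a complete $d$-ary tree of depth $\lambda$ with root $r$. Edges between depths $i-1$ and $i$ have length $sT_i$. To each leaf $p\in[d]^\lambda$ attach, by edges of length $h$, one *site* $(p,a,u)$ for every $a\in\prod_i[Q_i]$ and $u\in U^\lambda$. The number of sites is

$$M=(d|U|)^\lambda\prod_iQ_i .$$

**Customers.** Consider a site $(p,a,u)$, a prize depth $j$, and indices $x_1,\dots,x_j$ with $u_i\in S_{x_i}$ for all $i\le j$. For each such choice, attach a customer *of depth $j$* to the site by an edge of length 1. Its prize is 1, and its window is the closure of the round $(x_1,a_1,\dots,x_j,a_j)$. The depth-$j$ phase containing this round is the *customer's phase*. Because of the final pause, the window stays inside this phase when it is stretched by $\beta$.

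Unwinding the recurrence gives

$$T_0=4hM(1+1/\lambda)^\lambda\le 11hM,\qquad T_0\le 4h\big(3sm(\lambda+1)|U|\big)^\lambda\beta^h. \tag{1}$$

There are at most $hd^\lambda M$ customers, so $n\le T_0^2$. Notice that $\beta$ enters the size with exponent $h$ rather than $\lambda$.

### 4.2 The good case

**Lemma 3.** *If the graph is good, then $\mathrm{OPT}\ge hM$.*

**Proof.** The vehicle begins and ends each round of depth $i-1$ at the same tree node of depth $i-1$. In phase $x_i$, it uses the first pause to descend to the child numbered by the class of $S_{x_i}$. It performs the $Q_i$ rounds from there and climbs back during the last pause.

In the round $(x_1,a_1,\dots,x_\lambda,a_\lambda)$ the vehicle starts at a leaf $p$. It visits the $(|U|/k)^\lambda$ sites $(p,a,u)$ with $u\in\prod_i S_{x_i}$. At each one it serves the $h$ customers given by prefixes of $x$, whose windows all contain the current round. This takes time $4h$ per site, and hence $T_\lambda$ in total.

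Given $(p,u)$, exactly one set of class $p_i$ contains $u_i$, for each $i$. So every site is visited exactly once, and $hM$ distinct customers are served. □

### 4.3 The bad case

A fast vehicle can visit many more than $M$ sites. A visit is very profitable, however, only if the site matches the current time at many depths. Lemma 2 shows that such visits keep finding the same customers.

**Lemma 4.** *If the graph is bad, a path of speed $s$ serves, with stretch $\beta$, at most*

$$hM\left(\frac{2}{c_0H}+\frac{11sH}{\lambda}+\frac{11s}{h}\right)$$

*customers.*

**Proof.** Customers below different tree nodes of depth $i\ge1$ are more than $sT_i$ apart. All the stops at customers during one round of depth $i$ therefore lie below a single node of depth $i$. Assign this node to the round, and assign $r$ to the round of depth 0. Working downward, give each round with no such stop any child of the node of its parent round. The node of every round is then a child of the node of its parent round.

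Cut $[0,T_0)$ into half-open *ticks* of length $h/s$. By (1) there are at most $11sM$ ticks, and every phase is a union of ticks. Different sites are at least $2h$ apart, so the customers served in one tick belong to one site. Two customers with the same site and the same depth have disjoint phases. Thus a tick serves at most one customer of each depth.

Call a served customer of depth $j$ *deep* if some tick serves it together with a customer of depth greater than $j+H$. If $j^*$ is the greatest depth served in a tick, then the customers of that tick that are not deep have depths in $[j^*-H,j^*]$. There are at most $H/\rho+1$ of them. In total, at most

$$11sM(H/\rho+1)$$

served customers are not deep. This accounts for the last two terms.

Now fix a prize depth $j<\lambda-H$, a full vector $a$, and indices $x_1,\dots,x_j$. Let $x_{j+1},\dots,x_{j+H}$ vary. The round $(x_1,a_1,\dots,x_{j+H},a_{j+H})$ is assigned a node $(p_1,\dots,p_{j+H})$, in which $p_1,\dots,p_j$ are fixed. The map

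$$\phi:(x_{j+1},\dots,x_{j+H})\mapsto(p_{j+1},\dots,p_{j+H})$$

is an assignment of height $H$.

Consider a deep customer with site $(p,a,u)$ and indices $x_1,\dots,x_j$. The deeper customer served with it has the same site. Their phases share a tick, so the indices of the deeper customer extend $x_1,\dots,x_j$. Its depth exceeds $j+H$, so its phase lies in a round $(x_1,a_1,\dots,x_{j+H},a_{j+H})$ with $u_i\in S_{x_i}$ for all $i\le j+H$. The vehicle stops at a customer below $p$ during this round.

It follows that $p_1,\dots,p_j$ take their fixed values, that $u_i\in S_{x_i}$ for $i\le j$, and that $\phi$ covers coordinates $j+1,\dots,j+H$ of $(p,u)$. By Lemma 2, the number of such pairs $(p,u)$ is at most

$$\frac{2}{c_0H}\,(|U|/k)^j\,(d|U|)^{\lambda-j}.$$

Summing over the $(kd)^j\prod_iQ_i$ choices of $x_1,\dots,x_j$ and $a$ gives $2M/(c_0H)$. Summing over the prize depths gives the first term. □

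### 4.4 The general trade-off

**Theorem 5.** *Assume Hypothesis S. For every $C\ge1$ there is a $c>0$ with the following property. Let $s=s(L)\ge1$ and $\beta=\beta(L)\ge1$ be computable in time $\mathrm{poly}(L)$. Then no algorithm with running time $2^{O(\log^C(nL))}$ is a $(c\,\Phi(L,s,\beta),s,\beta)$-approximation for all sufficiently large $L$. This holds even on trees with unit-prize customers and $n\le L^2$.*

**Proof.** By Hypothesis S and Fact 2, there is a $\zeta>0$ such that good and bad graphs cannot be distinguished in randomized time $2^{O(N^{C\zeta})}$. Suppose that the algorithm exists. Given a large graph, put $\Lambda=\lceil N^\zeta\rceil$ and $L=2^\Lambda$.

No algorithm has ratio below 1, as an instance with one reachable customer shows. So $\Phi\ge1/c$. Round $s$ and $\beta$ up to integers. This keeps the algorithm's paths valid and changes $\Phi$ by at most a constant factor. For small $c$ we have $s\le\Lambda$.

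Since $N\le\Lambda^{1/\zeta}$, Lemma 1 and (1) give a constant $K=K(\zeta)\ge1$ such that $T_0\le\Lambda^{K\lambda}\beta^h$ whenever $\lambda,H\le\Lambda$. Choose

$$\lambda_0=\left\lfloor\frac{\Lambda}{2K\log\Lambda}\right\rfloor,\qquad h=\min\left\{\lambda_0,\left\lfloor\frac{\Lambda}{2\log2\beta}\right\rfloor\right\},\qquad \rho=\left\lfloor\frac{\lambda_0}{h}\right\rfloor .$$

For small $c$, the lower bound on $\Phi$ ensures that $h\ge1$ and $\lambda_0\ge2s$. Then $\lambda=h\rho$ satisfies $s\le\lambda_0/2\le\lambda\le\lambda_0$. Put $H=\lceil\sqrt{\lambda/s}\,\rceil$. We have $T_0\le L$, and the instance can be built in time $\mathrm{poly}(L)$.

The bracket in Lemma 4 is $O(\sqrt{s/\lambda}+s/h)$. If $h=\lambda_0$, then $s/h\le\sqrt{s/\lambda}$. Otherwise $s/h=O(s\log(2\beta)/\Lambda)$. In both cases the bracket is at most $K'/\Phi$ for a constant $K'=K'(\zeta)$.

Take $c<1/(2K')$. On a bad graph, the algorithm's prize never exceeds the bound of Lemma 4. On a good graph, Lemma 3 shows that its expected prize is more than twice that bound. The bound is at least 1 and the prize is at most $n$, so one run exceeds the bound with probability at least $1/n$. Thus $O(n)$ runs distinguish the two cases in time $2^{O(\Lambda^C)}$, a contradiction. □

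For constant speed and constant ratio, the reduction has polynomial size even with polynomial stretch.

**Corollary 6.** *Unless $\mathrm P=\mathrm{NP}$, for all constants $\alpha,s\ge1$ there is an $\eta>0$ such that no deterministic algorithm with running time $\mathrm{poly}(n,L)$ is an $(\alpha,s,L^\eta)$-approximation.*

**Proof.** Round $s$ up and take $\rho=1$. Choose a constant $H$, and then a constant $h$, so that the bracket in Lemma 4 is below $1/\alpha$. Take $\beta=N$. By (1), $T_0\le N^{K}$ for a constant integer $K$. Put $L=N^K$ and $\eta=1/K$. □

## 5. MATCHING APPROXIMATIONS

We now show that neither term of $\Phi$ can be increased. In this section we allow distances to be multiples of $1/n$, which will be needed in Section 5.4.

Form the complete graph on the nodes, discard edges longer than $L$, and subdivide the rest into pieces of length $1/n$. Let $X$ be the resulting set of $O(n^3L)$ points. Some optimal path waits only for release times, and this path is at a point of $X$ at every integer time.

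### 5.1 Carrying out a plan

Fix an integer $B\ge2$ and put $\lambda=\lceil\log_BL\rceil$. The *cells of level $i$*, for $0\le i\le\lambda$, are the intervals $[aB^i,(a+1)B^i]\subseteq[0,B^\lambda]$ with $a$ an integer. They form a $B$-ary tree. Some number $b$ of the levels are declared *active*, and their cells are called *atoms*.

A *guide* is a map $g:\{0,\dots,B^\lambda\}\to X$ with $g(0)=r$ and consecutive values at distance at most 1. We extend it to a motion of speed at most 1 that rests after time $B^\lambda$. A *job* for the atom $I=[t,t']$ is a set of customers lying on a walk of length at most $|I|$ from $g(t)$ to $g(t')$. A *plan* is a guide together with one job, possibly empty, for each atom.

Jobs of nested atoms compete for the same time. Extra speed lets the vehicle perform more of them.

**Lemma 7.** *Given a plan and $s\ge1$, there is a $p\in(0,1]$ with $1/p\le1+32b/s$ for which we can sample a path of speed $s$ with the following property. A customer that belongs to $\nu$ jobs is visited, during the atom of one of those jobs, with probability at least*

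$$\frac12\cdot\frac{p\nu}{1+p\nu}.$$

*If $s\ge4$, the same holds with each atom $I$ replaced by its translate $I^+=I+|I|$.*

**Proof.** Put $q=\max\{1,\lfloor s/4\rfloor\}\ge s/8$ and $p=\min\{1,q/(4b)\}$. Divide each $I$, or each $I^+$ in the second version, into $q$ equal slots. Select each job independently with probability $p$, and give it one of its slots uniformly at random. Discard a selected job if its slot overlaps the slot of a selected job of a higher level. The remaining slots have disjoint interiors.

Outside these slots the vehicle follows the guide. During a slot it goes to the start of the job's walk, performs the walk, and rejoins the guide. In either version this covers distance at most $4|I|$ in time $|I|/q$, which is feasible when $s\ge4$. When $s<4$ the slot is $I$ itself, and unit speed suffices.

Order the customer's jobs by nonincreasing level. Some job among them is selected with probability $1-(1-p)^\nu\ge p\nu/(1+p\nu)$. Condition on which one is the first selected, and on its slot. This does not make any job of a higher level more likely to be selected. The slot overlaps at most two slots at each higher level, so the job is discarded with probability at most $2bp/q\le1/2$. □

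### 5.2 The large stretch case

With large stretch we can tie each customer to a single atom and use few levels. A dynamic program of the kind used in [1] then finds a good plan.

**Theorem 8.** *For $s\ge1$ and $\beta\ge6$, there is a randomized $\big(O(1+\frac{\log L}{s\log\beta}),s,\beta\big)$-approximation with running time $\mathrm{poly}(n,L)$.*

**Proof.** Take $B=\min\{L,\lfloor\beta/3\rfloor\}$ and make every level active, so that $b=O(1+\log L/\log\beta)$. For a customer $v$, let $w$ be the least power of $B$ with $w\ge D(v)-R(v)$. For $e\in\{0,1\}$, let $I_e(v)$ be the cell of length $w$ that starts at $(\lfloor R(v)/w\rfloor+e)w$, if this cell exists. These cells cover the window of $v$. So for one value of $e$, the optimal path collects half its prize from customers $v$ that it visits during $I_e(v)$. We try both values, and allow $v$ only in the job of $I_e(v)$.

For each atom and each pair of endpoints in $X$, find a job by Fact 1. No customer can be counted twice, so the prizes of the jobs add up. Working upward, compute the best total for each cell and each pair of endpoints. The positions at the boundaries of the cell's children are chosen by a longest-path computation in a layered graph. This gives a plan of prize at least $\mathrm{OPT}/(2\kappa)$.

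We have $I_e(v)^+\subseteq[R(v),R(v)+3w]$ and $3w\le\beta(D(v)-R(v))$. If $s\ge4$, the second version of Lemma 7 collects an expected fraction at least $p/4$ of the plan's prize. If $s<4$, take the level of largest prize, concatenate its walks, and delay the result by one cell. This collects a fraction at least $1/b$. □

### 5.3 The small stretch case

Here we use no lateness at all. Take $B=\lceil\log L\rceil$, so that $\lambda=O(\log L/\log\log L)$. Put $H=\lceil\sqrt{\lambda/s}\,\rceil$, and make the levels divisible by $H$ active. Then $b\le1+\lambda/H$.

Call an atom *eligible* for $v$ if it is maximal among the atoms contained in the window of $v$. The eligible atoms tile the window. A customer may now belong to many jobs. We control this with a linear program that conditions on intermediate positions, the same positions that are guessed in the recursion of [3]. The rounding and its second-moment analysis follow [8, 13].

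For a cell $J$, consider the endpoints of all children of $J$ and of all children of its ancestors. A *history* of $J$ is a 1-Lipschitz map $\sigma$ from these times to $X$ with $\sigma(0)=r$. There are at most $|X|^{(B+1)\lambda}$ histories of $J$.

The program has a variable $y(J,\sigma)\ge0$ for each cell and history. For each atom $I$ and history $\sigma$ of $I$, it also has variables $x(I,\sigma,S)\ge0$. Here $S$ ranges over the jobs between the endpoints given by $\sigma$ that contain only customers for which $I$ is eligible. We maximize $\sum\Pi(S)\,x(I,\sigma,S)$ subject to $\sum_\sigma y([0,B^\lambda],\sigma)=1$ and

$$\sum_{\sigma'\supseteq\sigma}y(J',\sigma')=y(J,\sigma)\quad\text{for each child }J'\text{ of }J, \tag{2}$$

$$\sum_Sx(I,\sigma,S)\le y(I,\sigma), \tag{3}$$

$$\sum_{I\subseteq J}\ \sum_{\sigma'\supseteq\sigma}\ \sum_{S\ni v}x(I,\sigma',S)\le y(J,\sigma)\quad\text{for each customer }v. \tag{4}$$

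The optimal path gives a solution of value OPT. It serves as the guide, and each customer it serves is placed in one eligible atom containing the time of service.

We solve the program approximately through its dual. The dual constraint for $x(I,\sigma,S)$ has the form $\theta(I,\sigma)\ge\sum_{v\in S}(\Pi(v)-\mu_{I,\sigma}(v))$, where $\mu_{I,\sigma}(v)\ge0$ is a sum of multipliers of (4). All other dual constraints are homogeneous and can be listed explicitly. Applying Fact 1 to the prizes $\max\{0,\Pi-\mu_{I,\sigma}\}$ either finds a violated constraint or shows that $\kappa$ times the dual vector is feasible. The ellipsoid method therefore yields a primal solution of value $\Omega(\mathrm{OPT})$ in time $2^{O(\log^3(nL))}$.

Sample a plan from the top down. Given the history $\sigma$ of $J$, each child $J'$ independently takes an extension $\sigma'$ with probability $y(J',\sigma')/y(J,\sigma)$. An atom $I$ with history $\sigma$ independently takes the job $S$ with probability $x(I,\sigma,S)/y(I,\sigma)$, and otherwise takes the empty job. The histories together define a guide. If $\nu_v$ is the number of jobs containing $v$, then $\sum_v\Pi(v)\,\mathbb E\nu_v=\Omega(\mathrm{OPT})$.

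**Lemma 9.** *For every customer $v$, we have $\mathbb E\nu_v^2\le(2H+3)\,\mathbb E\nu_v$.*

**Proof.** Fix an eligible atom $I$ of level $i$, and consider the other eligible atoms $I'$ of level at most $i$. We claim that the least common ancestor of $I$ and $I'$ takes at most $H+1$ values. This is clear if $i+H>\lambda$. Otherwise, by maximality, the ancestors of $I$ and $I'$ at level $i+H$ overlap the window without being contained in it. There are at most two such cells. So the least common ancestor is either one of the first $H$ ancestors of $I$ or the least common ancestor of these two cells.

Fix one such ancestor $J$ and condition on its history. The job of $I$ is then independent of the jobs under the other children of $J$. By (4), those jobs contain $v$ at most once in expectation. Summing over $J$ and $I$ shows that the expected number of unordered pairs of jobs containing $v$ is at most $(H+1)\,\mathbb E\nu_v$. □

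**Theorem 10.** *For $s\ge1$, there is a randomized $\big(O(1+\sqrt{\log L/(s\log\log L)}),s,1\big)$-approximation with running time $2^{O(\log^3(nL))}$.*

**Proof.** Apply the first version of Lemma 7 to the sampled plan. By the Cauchy–Schwarz inequality and Lemma 9,

$$\mathbb E\,\frac{p\nu_v}{1+p\nu_v}\ \ge\ \frac{p\,(\mathbb E\nu_v)^2}{\mathbb E[\nu_v(1+p\nu_v)]}\ \ge\ \frac{\mathbb E\nu_v}{1/p+2H+3}.$$

The ratio is therefore $O(1+\lambda/(sH)+H)=O(1+\sqrt{\lambda/s})$. □

For $\beta<6$, this ratio is already $O(\Phi)$. Theorems 8 and 10 thus give ratio $O(\Phi)$ for all $s$ and $\beta$.

### 5.4 From bounded deadlines to relative lateness

We finally return to the bicriteria problem of [1]. Deadlines are now arbitrary, and a customer may be served during $[R(v),(1+\epsilon)D(v)]$, where $\epsilon\le1/16$.

**Corollary 11.** *At any speed $s\ge1$, the bicriteria problem has a randomized algorithm with running time $2^{O(\log^3(n/\epsilon))}$ and ratio*

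$$O\left(1+\sqrt{\frac{\log(1/\epsilon)}{s\log\log(1/\epsilon)}}\right).$$

*Assume Hypothesis S, and let $s(\epsilon)$ be computable in time $\mathrm{poly}(1/\epsilon)$. Then no algorithm with running time quasi-polynomial in $n/\epsilon$ has a ratio of smaller order as $\epsilon\to0$.*

**Proof.** For the lower bound, take $\epsilon=1/L$. Then $(1+\epsilon)D(v)\le D(v)+1$, so Theorem 5 applies with $\beta=2$.

For the upper bound, put $A=\lceil8/\epsilon\rceil$. Class $j$ consists of the customers with $D(v)\in(A^{j-1},A^j]$. For this class, use the unit $u=A^{j-2}\le\epsilon D(v)/8$. Round distances up to multiples of $u/n$, and give $v$ the window

$$\big[\,u\lceil R(v)/u\rceil,\ u\lceil D(v)/u\rceil+2u\,\big].$$

Restrict the optimal path to the class and start it $u$ later. Rounding delays it by at most another $u$, so it meets the new windows. Measured in units of $u$, the new instance has $L\le A^2+2$. Apply Theorem 10 to it, and delay the resulting path by $4u$.

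This path serves each of its customers between $R(v)$ and $D(v)+7u\le(1+\epsilon)D(v)$. It finishes by time $2A^j$, so it can retrace its steps to $r$ by time $4A^j$. That is when the path for class $j+2$ starts. Concatenate the paths of the even classes, do the same for the odd classes, and return the better result. □

## 6. CONCLUSION

Under Hypothesis S, we have determined up to constant factors how reward trades against speed and lateness in quasi-polynomial time. The lower bound also applies to algorithms with running time $\mathrm{poly}(n,L)$, and in two ranges such algorithms match it. Theorem 8 does so when $\beta\ge6$ and the second term of $\Phi$ is the smaller one. For constant speed and every $\beta$, one can combine Theorem 8 with the algorithm of [14], whose ratio is $O(\sqrt{\log L/\log\log L})$ because an optimal path serves at most $L+1$ customers.

We have not matched the first term in polynomial time when the speed grows. Our hard instances also depend on release times, so they give no lower bound for Deadline-TSP.
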